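# DEW: Decorrelating Exposure Weights and the Limits of Design-Based Inference Under Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

In a network experiment, an accurate outcome model need not give a precise effect estimate. Dependence between exposures inflates the worst-case variance of augmented inverse probability weighting (AIPW) by a factor of the order of the degree. We determine when this loss is unavoidable, for Bernoulli designs and exposures that threshold the number of treated neighbors. The answer is an entropy integral of neighborhood overlaps. Under a mild degree condition, it determines the logarithm of the best possible gain over AIPW, among all estimators, up to constants. This yields necessary and sufficient conditions for AIPW to be rate optimal and for consistent estimation to be possible at all. The upper bound is attained by Decorrelating Exposure Weights (DEW), which are exactly unbiased and vary within an exposure level. When overlaps are polynomially small, a closed-form version removes the degree factor entirely. It is root-$n$ consistent and asymptotically normal, and it admits a conservative variance estimator that is simply a weighted prediction error.

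## 1 Introduction

### 1.1 Background

In model-assisted inference, the design guarantees validity and an outcome model reduces variance. Shi, Lyu and Lu (2026) point out that interference breaks the usual link between the accuracy of the model and the efficiency of the estimator. The variance of AIPW is a graph-weighted quadratic form in the residuals, so equally accurate models can give very different variances. Their GAUGER procedure calibrates the model against this form. It attains the best linear adjustment when the dependency degree is polylogarithmic.

Their analysis holds the inverse probability weights fixed, which leaves a more basic question. Does the mismatch belong to the experiment, or only to the estimator? We study this question for the type of exposure contrasted in all three of their studies, in which the share of treated neighbors lies above or below a cutoff.

### 1.2 Our contributions

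On a regular network of degree $H$, AIPW has worst-case risk of order $H/n$. Oracle calibration on a bounded number of features cannot remove the factor $H$ in general (Proposition 3.1). We change the weights instead.

Our main result, Theorem 4.2, identifies an explicit network parameter $\Gamma\in(0,1]$ for which

$$c\,\Gamma^{C}\ \le\ \frac{\text{minimax risk over all estimators}}{\text{worst-case risk of AIPW}}\ \le\ C\,\Gamma^{c}.$$

It holds in finite samples for a given network, sparse or dense, with no random graph model. On low-dimensional lattices, $\Gamma$ is of constant order and no estimator avoids the loss. If any two neighborhoods differ in a fixed fraction of their members, AIPW is polynomially suboptimal in the degree. Consistent estimation is then possible even with degrees proportional to $n$.

When overlaps are polynomially small in the degree, the minimax risk is exactly of order $1/n$ (Theorem 5.1). The graph-weighted quadratic form then becomes asymptotically diagonal, and a standard error of the kind used without interference is valid (Theorem 5.2). This covers degrees as large as $n^{1-\delta}$.

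### 1.3 Related work

We use the exposure framework of Aronow and Samii (2017). Regression adjustments and control variates for it are developed by Gao and Ding (2023), Lu et al. (2024), Shi et al. (2026) and Zhao (2026). Sussman and Airoldi (2017) optimize assignment-dependent linear weights, as do Chen et al. (2020) for general sampling schemes. Cortez-Rodriguez et al. (2023) use polynomial weights under low-order outcome models. Li and Wager (2022) reduce a degree-driven variance by balancing principal components in a low-rank graphon model.

Kandiros et al. (2026) bound minimax risks when the design can also be chosen. The closest work is Karwa and Airoldi (2026). For a fixed design, they bound the risk from below by joint-missingness probabilities, and our Lemma A.2 is their bound. They also give sufficient conditions for Horvitz–Thompson to be rate optimal, and an example where it is not. For threshold exposures, we obtain a necessary and sufficient condition in terms of the network. To our knowledge, this characterization and the degree-free inference of Section 5 are new.

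Several proof ideas come from elsewhere. Our integral is a smoothed version of the majorizing-measure integral of Fernique (1975) and Talagrand (1987). The chaining argument follows the variational approach of Audibert and Bousquet (2007). Bounding linear estimators through duality and complex analysis appears in Moitra and Saks (2013) and Polyanskiy et al. (2017). That vanishing low-order coefficients weaken dependence is the principle behind Breuer and Major (1983).

## 2 A design-based setup

Let $\boldsymbol G$ be a symmetric adjacency matrix on $n$ units, with $G_{ii}=1$. Put $\bar N_i=\{j:G_{ij}=1\}$, $N_i=\bar N_i\setminus\{i\}$, $H_i=|\bar N_i|$ and $h_i=H_i-1\ge1$. Treatments $A_i$ are independent Bernoulli$(p)$ variables, with $0<p<1$ and $q=1-p$. Let $S_i=\sum_{j\in N_i}A_j$.

Unit $i$ has an exposure $D_i$ and reveals $Y_i=Y_i^{(D_i)}$. The potential outcomes are fixed. The target is the contrast of two distinct levels,
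$$\tau=\frac1n\sum_i\big(Y_i^{(1)}-Y_i^{(2)}\big).$$

**Assumption 2.1 (Threshold exposures).** For $d=1,2$,
$$\{D_i=d\}=\{A_i\in\mathcal A_d,\ S_i\in B_{id}\},$$
where $\mathcal A_d\subseteq\{0,1\}$ is nonempty. For each $d$, the bins are either all of the form $B_{id}=\{t_{id},\dots,h_i\}$ or all of the form $B_{id}=\{0,\dots,t_{id}\}$. Moreover, $\eta\le\mathbb P(S_i\in B_{id})\le1-\eta$ for a constant $\eta>0$.

Define the *overlap* of two neighborhoods, and its sums, by
$$\rho_{ij}=\frac{|\bar N_i\cap\bar N_j|}{\sqrt{H_iH_j}},\qquad m_{ik}=\sum_j\rho_{ij}^k,\qquad L_i=m_{i1},\qquad L=\sum_iL_i.$$
On a regular network, where all $H_i=H$, we have $L_i=H$.

**Assumption 2.2 (No exponential degree imbalance).** For a constant $b_0$ and all $i$, $\log L_i\le b_0H_i$.

This holds for every regular network with $b_0=1$. Since $L_i\le H_{\max}^2$, it holds more generally if $\log H_{\max}=O(H_{\min})$. We use it only for the lower bound in Theorem 4.2.

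Let $f_i^{(d)}$ be fixed predictions from any model, with residuals $r_{id}=Y_i^{(d)}-f_i^{(d)}$. Normalizing the prediction error to one, define
$$\mathcal R(\hat\tau)=\sup_{\max|r_{id}|\le1}\mathbb E(\hat\tau-\tau)^2,\qquad \mathcal R^*=\inf_{\hat\tau}\mathcal R(\hat\tau).$$
The infimum is over all functions of the network, predictions, treatments and observed outcomes, including biased and nonlinear ones.

Assumption 2.1 is in force throughout. Positive constants $c,C$ may change between occurrences. They depend only on $(p,\eta,b_0)$ unless stated otherwise.

## 3 Model adjustment under interference: a cost that calibration cannot remove

Consider estimators of the form
$$\hat\tau=\hat\mu^{(1)}-\hat\mu^{(2)},\qquad \hat\mu^{(d)}=\frac1n\sum_i\Big\{w_{id}\big(Y_i-f_i^{(d)}\big)+f_i^{(d)}\Big\}.\tag{1}$$
AIPW takes $w_{id}=\mathbb 1(D_i=d)/\mathbb P(D_i=d)$. Calibration keeps these weights and replaces $f_i^{(d)}$ by $f_i^{(d)}+F_i^{(d)\top}\beta_d$, for fixed features $F$. Call the result $\hat\tau_{F,\beta}$.

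**Proposition 3.1 (Risk of AIPW and of oracle calibration).**

(a) On every network, $cL/n^2\le\mathcal R(\hat\tau^{\rm aipw})\le CL/n^2$.

(b) Suppose the network is regular with $H\ge C$, and is a disjoint union of $M$ networks of equal size. For any features of total dimension at most $M/2$,
$$\sup_{\max|r_{id}|\le1}\ \min_\beta\ \operatorname{Var}(\hat\tau_{F,\beta})\ge cH/n.$$

## 4 Weight construction and optimality

### 4.1 The DEW framework

Unbiasedness does not require a weight to be constant on its bin. Call $g:\{0,\dots,h_i\}\to\mathbb R$ *admissible* for $(i,d)$ if it vanishes outside $B_{id}$ and $\mathbb Eg(S_i)=1$. Negative values are allowed. Given admissible functions $g_{id}$, set
$$w_{id}=\frac{\mathbb 1(A_i\in\mathcal A_d)}{\mathbb P(A_i\in\mathcal A_d)}\,g_{id}(S_i).\tag{2}$$

Let $\chi_j=(A_j-p)/\sqrt{pq}$. The orthonormal Krawtchouk polynomials of $S_i$ are
$$K_k(S_i)=\binom{h_i}{k}^{-1/2}\sum_{T\subseteq N_i,\,|T|=k}\ \prod_{j\in T}\chi_j,\qquad 0\le k\le h_i,$$
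and $K_k$ has degree $k$ in $S_i$. Write $\hat g(k)=\mathbb E[g(S_i)K_k(S_i)]$ and
$$v_i(g)=\sum_{k=1}^{h_i}m_{ik}\,\hat g(k)^2.$$

**Proposition 4.1 (Mean and variance).** With weights (2), estimator (1) is unbiased, and
$$\operatorname{Var}(\hat\tau)\le\frac C{n^2}\sum_{i,d}\{1+v_i(g_{id})\}\,r_{id}^2.$$

The bound separates across units, which suggests a two-stage procedure.

- **(S1) Prediction.** Obtain $f_i^{(d)}$ from any model that does not use the realized assignment.
- **(S2) Decorrelation.** For each $(i,d)$, choose the admissible $g_{id}$ that minimizes $v_i(g)$.

We call the resulting estimator $\hat\tau^{\rm dew}$. Stage (S2) is a strictly convex quadratic program in at most $h_i$ variables, with one linear constraint. It needs no outcomes, tuning parameters or joint exposure probabilities.

### 4.2 Theoretical insights

Let $\mu_i(j)=\rho_{ij}/L_i$. On a regular network, this is the law of a two-step random walk from $i$. Define
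$$\Psi_i(s)=-\log\sum_j\mu_i(j)\,e^{-s^2(1-\rho_{ij})},\qquad I_i=\int_0^{\sqrt{H_i}}\frac{\Psi_i(s)}{s^2}\,ds,\qquad \Gamma=\frac1L\sum_iL_i\,e^{-I_i^2}.$$
Roughly, $\Psi_i(s)$ measures how rarely the walk ends at a unit that shares all but a fraction $s^{-2}$ of the neighborhood of $i$. The *overlap entropy* $I_i$ accumulates this rarity over all scales.

**Theorem 4.2 (The limit of variance reduction).** For all potential outcomes,
$$\operatorname{Var}(\hat\tau^{\rm dew})\le\frac C{n^2}\sum_{i,d}L_i\,e^{-cI_i^2}\,r_{id}^2.\tag{3}$$
If Assumption 2.2 also holds, then
$$c\,\Gamma^C\,\frac L{n^2}\ \le\ \mathcal R^*\ \le\ \mathcal R(\hat\tau^{\rm dew})\ \le\ C\,\Gamma^c\,\frac L{n^2}.\tag{4}$$

**Corollary 4.3.** Consider a sequence of experiments satisfying Assumptions 2.1 and 2.2 with fixed constants.

(a) AIPW is minimax rate optimal if and only if $\liminf\Gamma>0$.

(b) Some estimator has worst-case risk tending to zero if and only if
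$$\frac1{n^2}\sum_iL_i\,e^{-I_i^2}\to0.$$
In that case DEW is such an estimator.

Part (a) follows from (4) and Proposition 3.1(a). For (b), note that $L\le n^2$, and take the exponents in (4) to satisfy $c\le1\le C$. Both risks in (4) then lie between $c(\Gamma L/n^2)^C$ and $C(\Gamma L/n^2)^c$.

## 5 Root-$n$ inference: realigning accuracy and efficiency

When overlaps are small, closed-form weights suffice. Let $Z_i=(S_i-ph_i)/\sqrt{pqh_i}$ and $\boldsymbol z_i=(1,Z_i,\dots,Z_i^{k-1})^\top$. The *order-$k$ weights* use
$$g_{id}(S_i)=\mathbb 1(S_i\in B_{id})\;\boldsymbol z_i^\top\,\big\{\mathbb E[\mathbb 1(S_i\in B_{id})\,\boldsymbol z_i\boldsymbol z_i^\top]\big\}^{-1}\,\mathbb E\boldsymbol z_i.\tag{5}$$
Then $\mathbb E[g_{id}\boldsymbol z_i]=\mathbb E\boldsymbol z_i$. Hence $g_{id}$ is admissible and $\hat g_{id}(1)=\dots=\hat g_{id}(k-1)=0$. Denote the estimator by $\hat\tau^{[k]}$. The case $k=1$ is AIPW.

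**Theorem 5.1 (Removing the degree factor).** For $2\le k\le cH_{\min}$, the weights (5) exist. Both $\hat\tau^{[k]}$ and $\hat\tau^{\rm dew}$ have variance at most
$$\frac{C^k}{n^2}\sum_{i,d}m_{ik}\,r_{id}^2.$$
In particular, if $H_{\min}\to\infty$ and $\sum_im_{ik}=O(n)$ for some fixed $k$, then $\mathcal R^*\asymp1/n$.

Put $\omega_{id}=\mathbb Ew_{id}^2$, and define
$$V_n=\frac1{n^2}\sum_i\big\{\omega_{i1}r_{i1}^2+\omega_{i2}r_{i2}^2-(r_{i1}-r_{i2})^2\big\},\qquad \hat V=\frac1{n^2}\sum_{i,d}w_{id}^2\big(Y_i-f_i^{(d)}\big)^2.$$
These are the usual formulas for independent units, with $\omega_{id}$ in place of the inverse propensity.

**Theorem 5.2 (Asymptotic normality and diagonal variance).** Fix $k\ge2$ and use the order-$k$ weights. Suppose $H_{\min}\to\infty$ and $\epsilon_n:=\max_i\sum_{j\ne i}\rho_{ij}^k\to0$.

(a) For large $n$ and all potential outcomes, with $C$ depending also on $k$,
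$$\big|\operatorname{Var}(\hat\tau^{[k]})-V_n\big|\le\frac{C\epsilon_n}{n^2}\sum_{i,d}r_{id}^2.$$

(b) If the residuals are uniformly bounded and $\liminf nV_n>0$, then
$$(\hat\tau^{[k]}-\tau)/\sqrt{V_n}\xrightarrow{d}\mathcal N(0,1).$$
The interval $\hat\tau^{[k]}\pm z_{\alpha/2}\hat V^{1/2}$ has asymptotic coverage at least $1-\alpha$.

(c) Suppose outcomes and features are uniformly bounded, the features have fixed dimension, and $n^{-1}\sum_iF_i^{(d)}F_i^{(d)\top}$ has eigenvalues bounded away from zero. Let $f_i^{(d)}=F_i^{(d)\top}\beta_d^\circ$, where $\beta_d^\circ$ is the population least-squares coefficient with weights $\omega_{id}$. Then (b) remains true if $\hat\tau^{[k]}$ and $\hat V$ use the sample least-squares coefficient with weights $w_{id}^2$.

The coefficient in (c) minimizes $\hat V$. With these weights, the most accurate linear fit in a unit-level squared loss is therefore also the one with the shortest interval.

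## 6 Examples

**Lattices.** Take a discrete torus of fixed dimension $\nu$. Let $\bar N_i$ be the box of odd side $w$ centered at $i$, where $w$ is at most half the side of the torus. For $s\ge1$, at least $H(2\nu s^2)^{-\nu}$ units lie within $w/(2\nu s^2)$ of $i$ in every coordinate. Each has $1-\rho_{ij}\le1/(2s^2)$. Hence $\Psi_i(s)\le2+\nu\log(2\nu s^2)$ and $I_i=O(1)$. It follows that $\mathcal R^*\asymp H/n$, so here the loss belongs to the experiment.

**Separated neighborhoods.** Suppose $\rho_{ij}\le1-\epsilon$ for $i\ne j$, and $\log4\le\log L_i\le\epsilon H_i$. At $s^2=\epsilon^{-1}\log L_i$, we have $e^{-\Psi_i(s)}\le2/L_i$. By (7) below, $I_i^2\ge(\epsilon/4)\log L_i$. Therefore
$$\mathcal R(\hat\tau^{\rm dew})\le Cn^{-2}\sum_iL_i^{1-c\epsilon}.$$
For a typical Erdős–Rényi graph with any fixed edge probability in $(0,1)$, DEW thus has polynomially small risk. The risk of AIPW does not tend to zero.

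**Small overlaps.** On a regular network with all off-diagonal overlaps at most $\rho\le1/2$, we have $m_{ik}\le1+\rho^{k-1}H$. Theorem 5.1 with $k=1+\lceil\log H/\log(1/\rho)\rceil$ gives
$$\mathcal R(\hat\tau^{\rm dew})\le C\,H^{C/\log(1/\rho)}/n.$$
Any vanishing overlap therefore reduces the factor $H$ to $H^{o(1)}$. If $\rho\le H^{-\delta}$ and $H\to\infty$, Theorem 5.2 applies with any $k>1+1/\delta$.

**Inhomogeneous random graphs.** Fix $\delta\in(0,1/2]$. Draw edges independently with arbitrary probabilities at most $H^{-\delta}$, such that all expected degrees are of order $H\ge n^\delta$. Chernoff bounds give $L_i=O(H)$ and $\max_{i\neq j}\rho_{ij}=O(H^{-\delta})$ with probability tending to one. Theorem 5.2 then applies to the realized network. No low-rank or smoothness condition is needed.

**Separation from calibration.** Take $M$ disjoint copies of the incidence graph of a projective plane, so that $\rho_{ij}\le2/H$ for $i\ne j$. As $H\to\infty$, oracle calibration on any $M/2$ features has worst-case variance at least $cH/n$. The estimator $\hat\tau^{[3]}$ has risk $O(1/n)$ with no features.

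## 7 Discussion

For threshold exposures, the degree sets the risk of AIPW, and the overlap entropy determines how much of that risk can be removed. The results have three main limitations.

First, the two exponents in (4) are far apart. The theorem fixes the logarithm of the attainable gain up to constants. We obtain exact rates only when $\Gamma$ is bounded below and in the regime of Theorem 5.1.

Second, signed weights rely on the outcome being constant within a bin. If the exposure mapping is misspecified, they target a signed average of within-bin outcomes. Positivity also places the cutoffs within $O(\sqrt{H_i})$ of the expected count.

Third, higher order has a cost. For a median cutoff and large degree, $\mathbb Eg^2$ is about $2$, $5.5$ and $30$ for $k=1,2,3$. The guaranteed gains concern worst-case residuals at large degree, and we report no simulations.

## Appendix A Proof

Replacing every $A_j$ by $1-A_j$ turns lower bins into upper bins. In any argument about a single level, we therefore assume $B_i=\{t_i,\dots,h_i\}$. Hoeffding's inequality and Assumption 2.1 give
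$$|t_i-ph_i|\le\kappa\sqrt{h_i},\qquad\kappa=\sqrt{\log(1/\eta)/2}.\tag{6}$$

As a function of $s^2$, $\Psi_i$ is concave and nondecreasing, and it vanishes at zero. Also $\Psi_i(s)\le\min(s^2,\log L_i)$, where the second bound comes from the term $j=i$. Consequently $\Psi_i(s)/s^2$ is nonincreasing with values in $[0,1]$, and
$$\Psi_i(s)\le sI_i\quad\text{for }s\le\sqrt{H_i},\qquad I_i^2\le4\log L_i.\tag{7}$$

Let $u_i=\mathbb 1_{\bar N_i}/\sqrt{H_i}\in\mathbb R^n$. Then $\langle u_i,u_j\rangle=\rho_{ij}$ and $\|u_i-u_j\|_2^2=2(1-\rho_{ij})$.

### A.1 Proof of Proposition 4.1

Put $\xi^0_{ik}=K_k(S_i)$ and $\xi^1_{ik}=\chi_iK_k(S_i)$, both taken to be zero if $k>h_i$. These are homogeneous multilinear polynomials in $\chi$, of degrees $k$ and $k+1$. Such polynomials are orthogonal when their degrees differ.

**Lemma A.1.** For $k\ge1$, each of $\mathbb E\xi^0_{ik}\xi^0_{jk}$, $\mathbb E\xi^1_{ik}\xi^1_{jk}$ and $\mathbb E\xi^1_{ik}\xi^0_{j,k+1}$ lies in $[0,e\rho_{ij}^k]$.

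*Proof.* The case $i=j$ is immediate. Let $i\ne j$, $k\le\min(h_i,h_j)$ and $a=|N_i\cap N_j|$. We use the inequality $\binom xk/\binom yk\le(x/y)^k$ for $x\le y$.

Counting common monomials shows that the first two expectations are $\binom ak$ and $G_{ij}\binom a{k-1}$, each divided by $\{\binom{h_i}k\binom{h_j}k\}^{1/2}$. Both numerators are at most $\binom{a+G_{ij}}k$. Moreover, $a+G_{ij}\le\min(h_i,h_j,|\bar N_i\cap\bar N_j|)$. So both expectations are at most
$$\rho_{ij}^k(1+1/h_i)^{k/2}(1+1/h_j)^{k/2}\le e\rho_{ij}^k.$$

The third vanishes unless $G_{ij}=1$ and $k\le a$. In that case $a\le h_j-1$ and $|\bar N_i\cap\bar N_j|=a+2$. Since $\binom{h_j}{k+1}\ge\binom{h_j-1}k$, the expectation is
$$\frac{\binom ak}{\{\binom{h_i}k\binom{h_j}{k+1}\}^{1/2}}\le\Big(\frac a{h_i}\cdot\frac a{h_j-1}\Big)^{k/2}\le\Big(\frac{a+2}{H_i}\cdot\frac{a+2}{H_j}\Big)^{k/2}=\rho_{ij}^k.\qquad\square$$

The weight $w_{id}$ has mean one and vanishes unless $D_i=d$. This proves unbiasedness. The first factor of (2) equals $1+\gamma_d\chi_i$ for some $|\gamma_d|\le C$, so
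$$w_{id}-1=\gamma_d\chi_i+\sum_{k\ge1}\hat g_{id}(k)\big(\xi^0_{ik}+\gamma_d\xi^1_{ik}\big).\tag{8}$$
For real numbers $a_{ik}$ and $b\in\{0,1\}$, Lemma A.1 and $2|a_{ik}a_{jk}|\le a_{ik}^2+a_{jk}^2$ give
$$\mathbb E\Big(\sum_i\sum_{k\ge1}a_{ik}\xi^b_{ik}\Big)^2\le e\sum_i\sum_{k\geq 1}m_{ik}a_{ik}^2.\tag{9}$$
Apply (9) with $a_{ik}=r_{id}\hat g_{id}(k)$, and combine the terms of (8) by the triangle inequality in $L^2$. $\square$

### A.2 Proof of Proposition 3.1

**Lemma A.2 (Karwa and Airoldi, 2026).** For disjoint sets of units $U_1,\dots,U_m$,
$$\mathcal R^*\ge n^{-2}\sum_a|U_a|^2\;\mathbb P(D_i\ne1\text{ for all }i\in U_a).$$
In particular, taking singletons gives $\mathcal R^*\ge\eta/n$.

*Proof.* Give each $U_a$ an independent uniform sign, and let $r_{i1}$ equal that sign on $U_a$. Fix all other potential outcomes, with zero residuals. Given the data, the signs of sets with no unit at level 1 remain independent and uniform. The displayed sum is therefore the expected posterior variance of $\tau$. $\square$

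**Part (a).** AIPW uses $g_i=\mathbb 1_{B_i}/\pi_i$, where $\pi_i=\mathbb P(S_i\in B_i)$. This function has $v_i(g_i)\le L_i\,\mathbb Eg_i^2\le L_i/\eta$, which gives the upper bound.

For the lower bound, note that
$$\hat g_i(1)=\frac{(1-\pi_i)\{\mathbb E(S_i\mid S_i\ge t_i)-\mathbb E(S_i\mid S_i<t_i)\}}{\sqrt{pqh_i}}.$$
The term in braces is at least $\mathbb E(S_i-t_i+1\mid S_i\ge t_i)$. This is the mean of a positive integer variable whose atoms are at most $C/\sqrt{h_i}$, so it is at least $c\sqrt{h_i}$. Thus $\hat g_i(1)\ge c$.

By (8), the coefficient of $\chi_l$ in $\sum_iw_{i1}$ is at least $cx_l-C$, where $x_l=\sum_{i\in\bar N_l}H_i^{-1/2}$. Also $\sum_lx_l^2=L$. Taking $r_{i1}=1$ and $r_{i2}=0$, Bessel's inequality gives $n^2\mathcal R(\hat\tau^{\rm aipw})\ge cL-Cn$. Lemma A.2 gives $n^2\mathcal R(\hat\tau^{\rm aipw})\ge\eta n$. Together these prove the claim.

**Part (b).** Let $r_{i1}=\sigma_a\in\{\pm1\}$ on the $a$th subnetwork, and let $r_{i2}=0$. Let $\zeta_a$ be the sum of the $\chi_l$ over that subnetwork, divided by $\sqrt{n/M}$. The $\zeta_a$ are orthonormal.

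Here $x_l=\sqrt H$. Hence $\mathbb E[n\hat\tau_{F,\beta}\zeta_a]=y_a\sigma_a-(W\beta)_a$ for a fixed matrix $W$ and fixed numbers $y_a\ge c\sqrt{nH/M}$. Let $\Pi$ be the projection onto the orthogonal complement of the range of $W$, so that $\operatorname{tr}\Pi\ge M/2$. By Bessel's inequality,
$$n^2\min_\beta\operatorname{Var}(\hat\tau_{F,\beta})\ge\|\Pi\,(y_a\sigma_a)_a\|_2^2.$$
The average of the right side over uniform signs is $\sum_a\Pi_{aa}y_a^2\ge cnH$. $\square$

### A.3 Proof of the upper bounds in Theorem 4.2

It suffices to show that, for each unit and level,
$$v:=\min_gv_i(g)\le CL_ie^{-cI_i^2}.\tag{10}$$
Indeed, we may take $c\le1/4$, and then $1\le L_ie^{-cI_i^2}$ by (7). Proposition 4.1 gives (3), and Jensen's inequality gives the upper bound in (4).

Write $h,t,S,m_k$ for $h_i,t_i,S_i,m_{ik}$. Admissible functions are nonconstant and include the AIPW choice, so $0<v\le L_i/\eta$. We may therefore assume $I_i>0$.

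**Step 1: duality.** Let $g$ be the minimizer. The Lagrange condition says that $\sum_{k\ge1}m_k\hat g(k)K_k$ is constant on $B_i$. Multiplying by $g$ and taking expectations shows that the constant is $v$. Thus
$$\varphi=v-\sum_{k\ge1}m_k\hat g(k)K_k$$
vanishes on $\{t,\dots,h\}$. It satisfies $\hat\varphi(0)=v$ and $\sum_{k\ge1}\hat\varphi(k)^2/m_k=v$.

For $k\ge0$, put $\bar m_k=\sum_j\mu_i(j)\{(1+\rho_{ij})/2\}^k$. For $k\ge1$ and $\rho\in[0,1]$, we have $\rho^{k-1}\le2\{(1+\rho)/2\}^k$, so $m_k\le2L_i\bar m_k$. Therefore
$$\sum_{k\ge0}\hat\varphi(k)^2/\bar m_k\le v^2+2L_iv\le CL_iv.\tag{11}$$

**Step 2: a generating function.** Let $Q(z)=\mathbb E[\varphi(S)z^{S-t}]$ for complex $z\ne0$. By the support of $\varphi$, this is a polynomial in $1/z$. Also $Q(1)=v$.

From $z^{A_j}=q+pz+\sqrt{pq}\,(z-1)\chi_j$, we obtain
$$\mathbb E[K_k(S)z^S]=\binom hk^{1/2}\{\sqrt{pq}\,(z-1)\}^k(q+pz)^{h-k}.$$
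Apply Cauchy–Schwarz with (11), and then the binomial theorem. Using $|q+pz|^2+pq|z-1|^2=q+p|z|^2$, we get
$$|Q(z)|^2\le CL_iv\,|z|^{-2t}\sum_j\mu_i(j)\Big\{q+p|z|^2-\tfrac12(1-\rho_{ij})pq|z-1|^2\Big\}^h.$$

Fix $a>0$, and put $\varrho=e^{-a/\sqrt h}$ and $\theta=\sqrt{pqh/2}$. Hoeffding's lemma and (6) give
$$\varrho^{-2t}(q+p\varrho^2)^h=\mathbb Ee^{-2a(S-t)/\sqrt h}\le e^{2\kappa a+a^2/2}.$$
Since $y-x\le ye^{-x}$ for $0\le x\le y\le1$, it follows that on $|z|=\varrho$,
$$|Q(z)|^2\le CL_iv\,\exp\big\{2\kappa a+a^2/2-\Psi_i(\theta|z-1|)\big\}.\tag{12}$$

**Step 3: the Poisson integral.** The function $\zeta\mapsto Q(\varrho/\zeta)$ is a polynomial, so the logarithm of its modulus is subharmonic. Bound that logarithm at $\zeta=\varrho$ by its Poisson integral over the unit circle. With $s(\phi)=\theta|1-\varrho e^{\mathrm i\phi}|$, the Poisson kernel equals $(1-\varrho^2)\theta^2/s(\phi)^2$. Hence (12) yields
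$$\log\frac v{CL_i}\le2\kappa a+\frac{a^2}2-\frac{(1-\varrho^2)\theta^2}\pi\int_0^\pi\frac{\Psi_i(s(\phi))}{s(\phi)^2}\,d\phi.$$

On $[0,\pi]$, $s(\phi)$ increases from $\theta(1-\varrho)\le a$ to $\theta(1+\varrho)$, with derivative at most $\theta\varrho$. Also $(1-\varrho^2)/\varrho\ge2a/\sqrt h$. The subtracted term is therefore at least
$$\frac{a\sqrt{2pq}}\pi\int_{\theta(1-\varrho)}^{\theta}\frac{\Psi_i(s)}{s^2}\,ds\ \ge\ \frac{a\sqrt{2pq}}\pi\Big(\frac{\sqrt{pq}}2\,I_i-a\Big).$$
The last step uses that the integrand is nonincreasing and at most one, and that $\sqrt{pq}/2\le\theta/\sqrt{H_i}\le1$.

Altogether, $\log\{v/(CL_i)\}\le\kappa^2+2a^2-c_1aI_i$, where $c_1=pq/(\sqrt2\,\pi)$. Choosing $a=c_1I_i/4$ proves (10). $\square$

### A.4 Proof of the lower bound in Theorem 4.2

We find large disjoint groups of units, each of which misses level 1 entirely with appreciable probability, and then apply Lemma A.2.

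Define $x\ge1$ by $x^2=1+\log(2/\Gamma)$. It suffices to prove
$$\mathcal R^*\ge e^{-Cx^2}L/n^2.\tag{13}$$

**Step 1: removing low degrees.** By the definition of $\Gamma$,
$$\sum_{i:\,I_i\le x}L_i\ge(\Gamma-e^{-x^2})L\ge e^{-x^2}L.$$
Let $C_0\ge10^4$ be a constant fixed in Step 4. Suppose that units with $H_i\le C_0x^2$ contribute at least half of this sum. Then Assumption 2.2 gives $ne^{b_0C_0x^2}\ge e^{-x^2}L/2$, and (13) follows from $\mathcal R^*\ge\eta/n$.

Otherwise, the set $\mathcal G=\{i:I_i\le x,\ H_i>C_0x^2\}$ satisfies $\sum_{i\in\mathcal G}L_i\ge e^{-x^2}L/2$. We assume this from now on.

**Step 2: forming groups.** Measure distance between units by $\|u_i-u_j\|_2$. Units at distance at most one have $\rho_{ij}\ge1/2$, so their degrees differ by a factor of at most four. Let $\mathcal B_i$ be the set of all units within distance $1/5$ of $i$.

For $i\in\mathcal G$ and $s=100x$, (7) gives
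$$e^{-100x^2}\le e^{-\Psi_i(s)}\le\mu_i(\mathcal B_i)+e^{-s^2/50}.$$
Hence
$$|\mathcal B_i|/L_i\ \ge\ \mu_i(\mathcal B_i)\ \ge\ e^{-101x^2}.\tag{14}$$

Partition $\mathcal G$ greedily. Choose a remaining unit $o$ with the largest $L_o$, let $U_o$ consist of the remaining units within distance $2/5$ of $o$, and remove $U_o$. The balls $\mathcal B_o$ around the chosen centers are disjoint. Any two units in the same ball have overlap at least $1/2$, so $\sum_o|\mathcal B_o|^2\le2L$. By (14) and Cauchy–Schwarz,
$$\tfrac12e^{-x^2}L\le\sum_o|U_o|L_o\le e^{101x^2}\Big(2L\sum_o|U_o|^2\Big)^{1/2}.$$
Thus $\sum_o|U_o|^2\ge e^{-Cx^2}L$. By Lemma A.2, it remains to show that for each center $o$,
$$\mathbb P(S_i<t_i\text{ for all }i\in U_o)\ge e^{-Cx^2}.\tag{15}$$

**Step 3: chaining within a group.** Let $\tilde{\mathbb P}$ be any law under which the binary treatments are independent, and let $X_j=\langle u_j,A-\tilde{\mathbb E}A\rangle$. We claim that, for an absolute constant $C_1$,
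$$\tilde{\mathbb P}\Big(\max_{i\in U_o}X_i\le C_1x\Big)\ge\tfrac12.\tag{16}$$

Let $\mathcal V$ be the set of all units within distance $3/5$ of $o$. For $i\in U_o$, define
$$\Phi_i(s)=-\log\Big\{\frac1{|\mathcal V|}\sum_{j\in\mathcal V}e^{-s^2(1-\rho_{ij})}\Big\}.$$
Every unit of $\mathcal V$ is within distance one of $i$, so $|\mathcal V|\le2L_i$. Also $\mathcal B_i\subseteq\mathcal V$, and the summand is larger on $\mathcal B_i$ than off it. Therefore
$$\sum_{j\in\mathcal V}e^{-s^2(1-\rho_{ij})}\ge L_i\sum_{j\in\mathcal B_i}\mu_i(j)e^{-s^2(1-\rho_{ij})}\ge L_i\,\mu_i(\mathcal B_i)\,e^{-\Psi_i(s)}.$$
By (14), $\Phi_i(s)\le\Psi_i(s)+102x^2$.

Let $s_l=2^lx$, and let $J\ge0$ be the largest index with $s_J\le\sqrt{H_o}/4$. Then $2s_J\le\sqrt{H_i}$. Since $\Psi_i(s_l)/s_l\le2\int_{s_l}^{2s_l}\Psi_i(s)s^{-2}ds$, we obtain
$$\sum_{l=0}^J\frac{\Phi_i(s_l)}{s_l}\le2I_i+204x\le206x.\tag{17}$$

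Let $\nu_{il}$ be the probability distribution on $\mathcal V$ proportional to $e^{-s_l^2(1-\rho_{ij})}$, and put $\bar X_{il}=\sum_j\nu_{il}(j)X_j$. With $\mathrm{KL}$ denoting relative entropy with respect to the uniform law on $\mathcal V$,
$$\mathrm{KL}(\nu_{il})+s_l^2\sum_j\nu_{il}(j)(1-\rho_{ij})=\Phi_i(s_l).\tag{18}$$

Define the following variables, which do not depend on $i$:
$$E_0=\frac1{|\mathcal V|}\sum_{j\in\mathcal V}e^{s_0X_j-s_0^2/8},\qquad E_l=\frac1{|\mathcal V|^2}\sum_{j,j'\in\mathcal V}e^{s_l(X_j-X_{j'})-s_l^2\|u_j-u_{j'}\|_2^2/8}\quad(1\le l\le J).$$
Hoeffding's lemma gives $\tilde{\mathbb E}E_l\le1$. By Markov's inequality, with probability at least $1/2$ we have $E_l\le2^{l+2}$ for all $l$.

Now use the variational inequality $\mathbb E_\nu\psi\le\mathrm{KL}(\nu\|\nu_0)+\log\mathbb E_{\nu_0}e^\psi$, with $\nu_0$ uniform. Apply it first to $\nu_{i0}$ and then to each product $\nu_{il}\otimes\nu_{i,l-1}$. By (18), the monotonicity of $\Phi_i$, and the bound $\|u_j-u_{j'}\|_2^2\le4(1-\rho_{ij})+4(1-\rho_{ij'})$,
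$$s_0\bar X_{i0}\le\Phi_i(s_0)+\frac{s_0^2}8+\log E_0,\qquad s_l(\bar X_{il}-\bar X_{i,l-1})\le3\Phi_i(s_l)+\log E_l.\tag{19}$$

The last link of the chain is bounded deterministically. For any two units with $H_j\le H_{j'}$, we have $\sqrt{H_j}\ge\rho_{jj'}\sqrt{H_{j'}}$, and so
$$\|u_j-u_{j'}\|_1=\sqrt{H_j}+\sqrt{H_{j'}}-2\rho_{jj'}\sqrt{H_j}\le4\sqrt{H_{j'}}\,(1-\rho_{jj'}).$$
Degrees in $\mathcal V$ are at most $4H_o$, and $\sqrt{H_o}<8s_J$. Thus $|X_i-X_j|\le64s_J(1-\rho_{ij})$ for $j\in\mathcal V$. By (18),
$$X_i-\bar X_{iJ}\le64\,\Phi_i(s_J)/s_J.\tag{20}$$

Divide each inequality in (19) by its scale, sum them, and add (20). By (17), on the event above,
$$X_i\le\frac x8+67\cdot206\,x+\sum_{l\ge0}(l+2)2^{-l}\qquad\text{for all }i\in U_o.$$
This proves (16).

**Step 4: tilting the design.** Put $b=2(C_1x+\kappa+2)$, and choose $C_0$ large enough that $b\le p\sqrt{H_o}$. Let $\tilde{\mathbb P}$ treat the units of $\bar N_o$ with probability $p-b/\sqrt{H_o}$, and all other units with probability $p$.

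On the event in (16), every $i\in U_o$ satisfies
$$S_i-ph_i\le\sqrt{H_i}\,(X_i-b\rho_{io})+1<-\kappa\sqrt{h_i},$$
because $\rho_{io}\ge1/2$. By (6), $S_i<t_i$. The event in (15) therefore has $\tilde{\mathbb P}$-probability at least $1/2$.

Finally,
$$\mathbb E\Big(\frac{d\tilde{\mathbb P}}{d\mathbb P}\Big)^2=\Big(1+\frac{b^2}{pqH_o}\Big)^{H_o}\le e^{b^2/(pq)}.$$
By Cauchy–Schwarz, the event has $\mathbb P$-probability at least $\frac14e^{-b^2/(pq)}$. This proves (15), and hence (13). $\square$

### A.5 Proof of Theorem 5.1

Fix a unit and a level. We show that the function (5) exists and has $\mathbb Eg^2\le C^k$.

Put $\Delta=\lceil\sqrt{h/k}\rceil$ and $t'=\max(t,\lceil ph\rceil)$. Consider the nodes $x_{ab}=t'+a\Delta+b$, for $0\le a<k$ and $0\le b<\Delta$. By (6), they lie within $C\sqrt{hk}$ of $ph$. For $k\le ch$, they are therefore less than $h$ and belong to the bin. The bin thus has at least $k$ points, so the matrix in (5) is invertible. Stirling's formula gives
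$$\mathbb P(S=x_{ab})\ge c\,h^{-1/2}\exp\{-(x_{ab}-ph)^2/(pqh)\}\ge C^{-k}h^{-1/2}.$$

For each $b$, let $\ell_{0b},\dots,\ell_{k-1,b}$ be the Lagrange basis polynomials on the nodes $x_{0b},\dots,x_{k-1,b}$. Then
$$|\ell_{ab}(S)|\le\frac{(|S-t'|/\Delta+k)^{k-1}}{a!\,(k-1-a)!}.$$
The denominator is at least $(k-1)!/2^{k-1}$, and sub-Gaussianity gives $\|S-t'\|_{L^k}\le C\sqrt{hk}\le Ck\Delta$. Hence $\mathbb E|\ell_{ab}(S)|\le C^k$.

Define $\tilde g(x_{ab})=\mathbb E\ell_{ab}(S)/\{\Delta\,\mathbb P(S=x_{ab})\}$, and let $\tilde g=0$ elsewhere. By interpolation, $\mathbb E[\tilde g(S)P(S)]=\mathbb EP(S)$ for every polynomial $P$ of degree less than $k$. Moreover,
$$\mathbb E\tilde g^2\le k\Delta\cdot C^k\sqrt h/\Delta^2\le k^{3/2}C^k.$$
The function (5) is the orthogonal projection of $\tilde g$ onto $\{\mathbb 1_BP:\deg P<k\}$. After enlarging $C$, it therefore has $\mathbb Eg^2\le C^k$.

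Since $m_{il}$ is nonincreasing in $l$, we get $v_i(g)\le C^km_{ik}$. The DEW minimizer satisfies the same bound. Proposition 4.1 and $m_{ik}\ge1$ give the variance bound, and Lemma A.2 gives the matching lower bound $\eta/n$. $\square$

### A.6 Proof of Theorem 5.2

Constants here may depend on $k$ and on the bounds assumed in the theorem.

**Preliminaries.** By (6), the matrix in (5) dominates $\mathbb E[\mathbb 1(Z_i\ge\kappa/\sqrt{pq})\boldsymbol z_i\boldsymbol z_i^\top]$. As $h_i\to\infty$, this converges to its positive definite Gaussian analogue. So for large $n$, each $g_{id}$ is a threshold indicator times a polynomial in $Z_i$ with uniformly bounded coefficients. In particular, $\mathbb Eg_{id}^4\le C$. We also claim that
$$\lim_{J\to\infty}\limsup_{n\to\infty}\max_{i,d}\sum_{l>J}\hat g_{id}(l)^2=0.\tag{21}$$

The sum in (21) is the squared distance from $g_{id}$ to the polynomials of degree at most $J$. If (21) failed, this distance would stay bounded below along a sequence with $h,J\to\infty$. Pass to a subsequence on which the standardized threshold and the coefficients converge. The limiting function can be approximated arbitrarily well by polynomials in $L^2(\mathcal N(0,1))$. By the central limit theorem and uniform integrability, each such approximation transfers to the subsequence. This is a contradiction.

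**Part (a).** In (8), only indices of at least $k\ge2$ occur in the sum. For $i\ne j$, Lemma A.1 and Cauchy–Schwarz give $|\operatorname{Cov}(w_{id},w_{jd'})|\le C\rho_{ij}^k$. These terms contribute at most $C\epsilon_nn^{-2}\sum_{i,d}r_{id}^2$ in absolute value. The terms with $i=j$ sum to $V_n$, because $w_{i1}w_{i2}=0$.

**Part (b).** We use the following combination of published results.

**Lemma A.3.** Let $P_n=\sum_{m=1}^{m_0}\langle\mathcal T_m,\chi^{\otimes m}\rangle$, where $m_0$ is fixed and each $\mathcal T_m$ is a symmetric tensor, depending on $n$, that vanishes on diagonals. Suppose that $\operatorname{Var}P_n$ is bounded away from zero and infinity, and that $\|\mathcal T_1\|_\infty\to0$. Suppose also that for $1\le a<m\le m_0$, the tensor $\mathcal T_m$, viewed as an $n^a\times n^{m-a}$ matrix, has operator norm tending to zero. Then $P_n/\sqrt{\operatorname{Var}P_n}\xrightarrow{d}\mathcal N(0,1)$.

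*Proof.* Row norms are bounded by operator norms, so the case $a=1$ shows that the largest influence of a coordinate tends to zero. Theorem 2.1 of Mossel et al. (2010) applies to unit-variance multilinear polynomials of bounded degree and vanishing influences, in independent standardized variables with bounded third moments. It says that replacing these variables by standard Gaussians changes the distribution function by $o(1)$.

Each contraction $\mathcal T_m\otimes_a\mathcal T_m$ has Euclidean norm at most the corresponding operator norm times $\|\mathcal T_m\|_2$, which tends to zero. Gaussian chaoses of distinct fixed orders, with convergent variances and vanishing contractions, converge jointly to independent normal variables (Nualart and Peccati, 2005; Peccati and Tudor, 2005). Apply this along subsequences on which the variances converge. $\square$

Expand $\sqrt n(\hat\tau^{[k]}-\tau)$ using (8), and keep only the coefficients $\hat g_{id}(l)$ with $l\le J$. By (9), (21) and $m_{ik}\le1+\epsilon_n$, the variance of the remainder vanishes as $n\to\infty$ and then $J\to\infty$. It suffices to verify Lemma A.3 for the truncated sum, for each large fixed $J$. The variance condition follows from part (a), and $\|\mathcal T_1\|_\infty\le C/\sqrt n$.

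For $m\ge2$, the tensor $\mathcal T_m$ is zero unless $k\le m\le J+1$. Note that $\binom{h_i}l^{-1/2}\le C_JH_i^{-l/2}$ for $l\le J$. So $|\mathcal T_m|$ is dominated entrywise by $C_J$ times a sum of $m+1$ tensors. One is $n^{-1/2}\sum_iu_i^{\otimes m}$. The others replace one of the $m$ factors $u_i$ by the $i$th coordinate vector.

Viewed as a matrix, each dominating tensor has the form $n^{-1/2}\sum_ix_iy_i^\top$. Its squared operator norm is at most $n^{-1}$ times the product of the norms of the Gram matrices of $(x_i)$ and $(y_i)$. A side containing the coordinate vector has the identity as its Gram matrix. Any other side with $a$ factors has Gram matrix $(\rho_{ij}^a)$. By Hölder's inequality and $m\ge k$, its norm is at most
$$\max_im_{ia}\le1+n^{1-a/m}\epsilon_n^{a/m}.\tag{22}$$
In every case, the squared operator norm is at most
$$n^{-1}\big(1+n^{1-a/m}\epsilon_n^{a/m}\big)\big(1+n^{a/m}\epsilon_n^{1-a/m}\big)\to0.$$
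Operator norms are monotone under entrywise domination, so Lemma A.3 applies. This proves asymptotic normality.

For coverage, observe that $w_{id}^2/\omega_{id}$ is the weight (2) built from the admissible function $g_{id}^2/\mathbb Eg_{id}^2$. That function has $v_i\le L_i\,\mathbb Eg_{id}^4\le CL_i$. For uniformly bounded constants $y_i$, Proposition 4.1 and (22) with $(a,m)=(1,k)$ give
$$\operatorname{Var}\Big(\frac1n\sum_iy_iw_{id}^2\Big)\le\frac{CL}{n^2}\to0.\tag{23}$$
Hence $n\hat V=n^{-1}\sum_{i,d}\omega_{id}r_{id}^2+o_p(1)\ge nV_n+o_p(1)$, which gives the coverage claim.

**Part (c).** We have $1\le\omega_{id}\le C$. Applying (23) to the entries of the normal equations gives $\hat\beta_d-\beta_d^\circ=o_p(1)$. By Theorem 5.1, $n^{-1}\sum_i(w_{id}-1)F_i^{(d)}=O_p(n^{-1/2})$. Replacing $\beta_d^\circ$ by $\hat\beta_d$ therefore changes $\hat\tau^{[k]}$ by $o_p(n^{-1/2})$. By (23), it changes $n\hat V$ by $o_p(1)$. Slutsky's theorem completes the proof. $\square$
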